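\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lp}{\mathcal{L}'}
\newcommand{\ein}{e_{\mathrm{in}}}
\newcommand{\eout}{e_{\mathrm{out}}}

\title{A Short Proof of Structure Amplification on\\ Multi-layer Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network may carry several layers of communities, each of which obscures the others. The HICODE algorithm exposes a target layer by weakening the rest. Xin, He, Bao, Selman and Hopcroft proved that, on the multi-layer stochastic block model, every nontrivial ``suitable'' way of weakening increases the modularity of the target. We give a short coupling proof of this theorem, with no sums over sets of layers and no appeal to a correlation inequality. The proof needs only a weaker hypothesis, which RemoveEdge, ReduceEdge and ReduceWeight all satisfy. It therefore covers the last two methods for any number of layers, a case that the original paper left conditional on a conjecture.
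\end{abstract}

\section{Introduction}

The nodes of a network can often be grouped in more than one meaningful way. People, for instance, are linked through family, workplace and hobby. Each grouping is a \emph{layer} of communities, and its edges are noise to an algorithm that is looking for a different layer. \citet{he15,he18} introduced hidden communities to describe this situation and designed HICODE to find them. HICODE repeatedly weakens all layers but one and runs a standard detection algorithm on what remains.

It is not obvious that this helps, because layers overlap and weakening the others also deletes edges inside the target communities. \citet{bao20} showed that the modularity of the target does increase on a two-layer stochastic block model, and \citet{wang21} built on that analysis for local detection. The theorem for any number of layers is the main result of \citet{xin21}.\footnote{Our comparisons are with the arXiv text. We have not seen the full text of what appears to be its journal version, \emph{ACM Trans.\ Knowl.\ Discov.\ Data} (2025), doi:10.1145/3706111.} Their proof, the only one we know, writes four edge counts as sums over all sets of non-target layers. It then cross-multiplies, cancels, sorts the sets by edge probability and pairs the terms of a double sum. In effect it reduces the theorem to Chebyshev's sum inequality \citep{hlp} and proves that inequality. Their hypothesis, suitability, is only conjectured for ReduceEdge and ReduceWeight, which they treat by a separate calculation for three layers.

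In this work we classify an edge by the layers that \emph{generated} it. Two classes suffice: edges generated by the target alone, and all other edges. Under a natural coupling, an edge of the first class lies inside a random set $R$ of weakened layers, and an edge of the second lies inside a superset of $R$. So the first class survives better. It contains no outgoing edge, and hence the modularity rises.

The coupling is a form of the standard two-round exposure of a random set \citep[Chapter~1]{jlr}. The comparison it yields is, in its non-strict form, a special case of the inequality of \citet{harris}, which we do not use. Passing from survival rates to modularity is the idea of \citet{bao20}, and we rederive that step.

Section~\ref{sec:pre} fixes the definitions and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:methods} applies it to the three reducing methods, and Section~\ref{sec:con} concludes.

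\section{Preliminary}\label{sec:pre}

We recall the model, the modularity of a layer and the notion of a reducing method, following \citet{xin21}.

\subsection{Stochastic Block Model}

\begin{definition}[Multi-layer stochastic block model]
The network $G(n,n_1,\dots,n_L,p_1,\dots,p_L)$ has $n$ nodes and $L\ge2$ independent layers. Layer $l$ splits the nodes uniformly at random into $n_l\ge2$ communities of size $s_l=n/n_l\ge2$. A node pair within one of these communities is \emph{internal} to $l$, and $l$ generates an edge on each such pair with probability $p_l\in(0,1]$. A pair is an edge of $G$ if at least one layer generates it.
\end{definition}

A given pair is internal to $l$ with probability $\alpha_l=(s_l-1)/(n-1)$. Xin et al.\ compute with $\alpha_l=1/n_l$ instead. We use only $0<\alpha_l<1$, so the proof holds under either convention. Appendix~A covers two further variants from their paper.

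\subsection{Modularity}

In a graph with $e$ edges, a community with $\ein$ internal and $\eout$ outgoing edges has total degree $d=2\ein+\eout$ and modularity $\ein/e-(d/2e)^2$. The modularity of a layer is the sum over its communities \citep{ng04}. In a weighted graph, edges are counted by weight.

As in \citet{xin21}, modularity on the block model is evaluated at the \emph{expected} edge counts. These are the same for all $n_l$ communities of layer $l$, so $2e=n_ld$ and
\begin{equation}\label{eq:Q}
Q_l=\frac{2\ein}{d}-\frac1{n_l}=\frac{2}{2+\eout/\ein}-\frac1{n_l}.
\end{equation}

\subsection{Reducing Methods}

Fix a target layer $l^*$ and let $\Lp$ be the set of the other layers. The \emph{type} of a node pair is the set $T\subseteq\Lp$ of layers to which it is internal.

\begin{definition}[Reducing method]
A \emph{reducing method} on $\Lp$ is a function $K:2^{\Lp}\to[0,1]$. It keeps each edge of type $T$ with probability $K(T)$, or multiplies its weight by $K(T)$; the expected counts are the same. Put $P(T)=1-\prod_{l\in T}(1-p_l)$. The method is
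\begin{itemize}
\item \emph{suitable} if $P(T)\le P(T')$ implies $K(T)\ge K(T')$;
\item \emph{monotone} if $T\subseteq T'$ implies $K(T)\ge K(T')$.
\end{itemize}
\end{definition}

Every suitable method is monotone, since $T\subseteq T'$ implies $P(T)\le P(T')$. A constant $K$ merely rescales all counts and cannot increase modularity. It must therefore be excluded, as it tacitly is in \citet{xin21}. A monotone $K$ is non-constant exactly when $K(\Lp)<K(\emptyset)$.

\section{Theoretical Analysis on Multi-layer Stochastic Block Model}\label{sec:main}

\begin{theorem}\label{thm:main}
In $G(n,n_1,\dots,n_L,p_1,\dots,p_L)$, let $l^*$ be any target layer. Every non-constant monotone reducing method on $\Lp$, and in particular every non-constant suitable one, strictly increases the modularity of $l^*$.
\end{theorem}

Call an edge \emph{noise} if some layer of $\Lp$ generates it, and \emph{pure} if only $l^*$ does.

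\begin{proof}
Fix the communities of $l^*$ and a node pair. Let $T$ be the type of the pair, and let $S\subseteq T$ be the set of layers in $\Lp$ that generate an edge on it. Then $(S,T)$ is independent of layer $l^*$, and its law is the same for every pair.

Reveal $S$ first. The layers in $S$ belong to $T$. Since layers are independent, each remaining layer $l$ belongs to $T$ independently, with probability $\rho_l=\Pr(l\in T\mid l\notin S)<1$. So we may take
\[
T=S\cup R,
\]
where $R$ is independent of $S$ and contains each $l\in\Lp$ independently with probability $\rho_l$. A pure edge and a noise edge are therefore kept with respective probabilities
\[
a=\E\,K(R)\qquad\text{and}\qquad b=\E\,[\,K(S\cup R)\mid S\ne\emptyset\,].
\]
Monotonicity gives $K(S\cup R)\le K(R)$, strictly so on the event $\{S=\Lp,\ R=\emptyset\}$, which has positive probability. As $R$ is independent of $S$, we get $b<a$.

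Now consider a community of $l^*$, and mark its expected counts after reduction with a prime. All of its $\eout>0$ expected outgoing edges are noise, while an expected number $x>0$ of its internal edges are pure. Hence
\begin{equation}\label{eq:rates}
\eout'=b\,\eout,\qquad \ein'=ax+b(\ein-x)>b\,\ein .
\end{equation}
Thus $\eout'/\ein'<\eout/\ein$, and the modularity increases by \eqref{eq:Q}.
\end{proof}

\section{Theoretical Analysis on the Reducing Methods of HICODE}\label{sec:methods}

Each method of HICODE weakens a layer $l$ by a factor $q_l$. RemoveEdge deletes the edges internal to $l$, so $q_l=0$. ReduceEdge keeps each of them independently with probability $q_l$, and ReduceWeight multiplies their weights by $q_l$. As in \citet{xin21}, the weakened layers are the planted ones and the factors are fixed numbers.

\begin{corollary}\label{cor:three}
For any number of layers and any factors $q_l\in[0,1]$, $l\in\Lp$, not all equal to $1$, each of RemoveEdge, ReduceEdge and ReduceWeight strictly increases the modularity of $l^*$.
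\end{corollary}

\begin{proof}
The function $K(T)=\prod_{l\in T}q_l$ is monotone, and $K(\Lp)<1=K(\emptyset)$.
\end{proof}

For ReduceEdge and ReduceWeight, HICODE takes $q_l$ to be the edge density between the communities of $l$ divided by the density within them. At the expected counts,
\[
q_l=\frac{\beta_l}{\beta_l+p_l(1-\beta_l)},\qquad\text{where}\quad \beta_l=1-\prod_{j\ne l}(1-\alpha_jp_j)\in(0,1).
\]
So $q_l<1$, and the corollary always applies. By comparison, the three-layer calculation of \citet{xin21} assumes $n_l\ge4$ and $q_l\le0.75$.

Xin et al.\ conjectured that these two methods are suitable under some restrictions on the number of communities and the background density. Suitability in fact fails on the network $G(400,4,5,10,0.1,0.11,0.12)$ of their simulation. With target layer $2$ and $\alpha_l=1/n_l$, we have $P(\{1\})<P(\{3\})$ but $q_1\approx0.259<q_3\approx0.289$.

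It also fails whenever two non-target layers have $p_i=p_j$ and $n_i\ne n_j$, however many communities there are and however sparse the background is. Suitability would force $q_i=q_j$, hence $\beta_i=\beta_j$, hence $\alpha_i=\alpha_j$, a contradiction. So the weaker hypothesis of Theorem~\ref{thm:main} is needed to reach Corollary~\ref{cor:three}.

\section{Conclusion}\label{sec:con}

Weakening the other layers amplifies the target because the edges generated by the target alone survive at a higher rate than the rest. This proves the theorem of \citet{xin21} for all non-constant monotone methods, including the three used by HICODE. Like the original, the result concerns expected edge counts and the reduction of the planted layers. It does not address layers that are detected only approximately.

\appendix
\section*{Appendix A.}

Xin et al.\ also use two variants of the model outside their multi-layer proof. Theorem~\ref{thm:main} holds for each.

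\paragraph{Uniform noise.}
Background noise is modelled by a non-target layer $N$ with $n_N=1$ and $0<p_N<1$. Every type then contains $N$, so $\rho_N=1$, and non-constant means $K(\Lp)<K(\{N\})$. The proof is the same, with the event $\{S=\Lp,\ R=\{N\}\}$ giving strictness.

\paragraph{Equal intersections.}
In their two- and three-layer calculations, the partitions are fixed, every choice of one community per layer has exactly $n/\prod_l n_l$ common nodes, and there are no loops. Let $C$ be a target community. Choose $(u,v)$ uniformly from $C\times C$, or uniformly from the pairs with $u\in C$ and $v\notin C$. In both cases the events $l\in T$ are independent with probabilities $1/n_l$, where $(u,u)$ has type $\Lp$.

The proof thus gives \eqref{eq:rates}, provided that each $(u,u)$ may carry a loop, generated like any other edge and counted as half an internal edge. Loops are kept at rate $K(\Lp)\le b$, so their contribution to $\ein'-b\,\ein$ is at most zero. Discarding them preserves \eqref{eq:rates}, and the conclusion follows from \eqref{eq:Q}.

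\end{document}
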